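# Dichotomies for the Precise Analysis of Guard-Free Programs over Finite Data Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly relational domains give up precision in order to stay polynomial. We ask when this loss can be avoided. Our programs branch nondeterministically, have no guards, and compute with constants, copies, and the operations of a fixed finite data type.

We first consider monotone operations on a finite partial order with a least element, such as a dataflow lattice. The problem whether a variable may take a value in a fixed upward closed set is either in NL and solved by a weakly relational domain, or it is PSPACE-complete.

For 2-disjunctive constants, we classify all finite data types. A domain of polynomial height which infers all valid two-variable invariants exists if and only if certain monoids of unary maps, the *twin monoids*, are $p$-groups for a single prime $p$. In that case, linear algebra over clusters of variables computes these invariants in polynomial time. Otherwise, no polynomial algorithm exists unless the Exponential Time Hypothesis fails. For data types with a Mal'tsev term, such as groups with arbitrary further operations, ordinary constant propagation obeys an analogous dichotomy, with nilpotent groups in place of $p$-groups.

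All tractable cases remain polynomial for recursive procedures over global variables.

## 1 Introduction

A few program analyses are both efficient and *precise*: once conditions are abstracted by nondeterministic branching, they find every valid invariant of their kind. The classical examples are distributive dataflow problems [14, 23] and Karr's analysis of affine equalities [11], with its extensions to procedures and to modular arithmetic [18, 19]. Most analyses settle for less. Weakly relational domains [16, 24] only record how small clusters of variables are related.

Seidl, Erhard, Tilscher and Schwarz [25] construct such domains for non-numerical values. Their *2-disjunctive constants* express arbitrary relations between two variables over a finite set of values, such as
$$(\mathit{mode}=\mathsf{read}\wedge \mathit{file}=\mathsf{in})\ \vee\ (\mathit{mode}=\mathsf{write}\wedge \mathit{file}=\mathsf{out}).$$
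Their *directed domains* express inequalities over a partial order. Where exact operations are NP-hard, they pass to coarser, polynomial ones. This raises the question which losses are due to the chosen domain and which are unavoidable. For which data types can the strongest invariants be computed efficiently, by any method? And when do clusters suffice?

Earlier answers concern individual languages. The solution over all paths of a monotone framework is undecidable in general [10]. It is NL-complete if the lattice of entire abstract states is finite and given explicitly [26], but that lattice is usually exponential in the number of variables. For programs which only copy values, queries about a bounded number of variables are tractable, while unrestricted simultaneous queries are PSPACE-complete [20]. Müller-Olm and Rüthing [17] compare several fragments of integer arithmetic.

Here, we let the data type range over finite algebras and prove three classifications for guard-free programs.

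- For *monotone frameworks* over a finite order with a least element, an upward closed query is either in NL or PSPACE-complete (Theorem 1). In the first case, it is a distributive problem over clusters of bounded size. Unless P = PSPACE, this kind of distributivity is therefore the only source of tractability.
- For *2-disjunctive constants*, we cover every finite data type (Theorem 2). Clusters of bounded size are precise exactly when all twin monoids are trivial. Some domain of polynomial height is precise exactly when they are $p$-groups for one prime $p$. Under the Exponential Time Hypothesis (ETH), this is also the boundary of polynomial time. All tractable cases are solved by one construction, namely Karr's analysis applied to functions of clusters.
- For *ordinary constants*, we cover the finite data types with a Mal'tsev term (Theorem 3). These include modular addition together with any further operations. The boundary, again unconditional for height and under ETH for time, is that the twins of the identity form a nilpotent group.

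The lower bounds on height apply to every abstract domain which depends on the program only through its set of variables, whether or not it is weakly relational.

Our tools come from algebra and circuit complexity. Twins are a standard notion of universal algebra. Kearnes and Kiss [13] characterized the finite algebras whose terms depend on boundedly many variables, and Kearnes [12] related twin monoids to decompositions into prime powers. The connection between $p$-groups and polynomials of bounded degree is known from programs over groups [4]. Our lower bounds use the commutator technique of Barrington [2] and the polynomials of Barrington, Beigel and Rudich [3].

The closest classification we know of is by Idziak, Kawałek and Krzaczkowski [8], who also combine these polynomials with ETH. They study satisfiability and equivalence of circuits over algebras from congruence modular varieties, assuming randomized ETH and the Constant Degree Hypothesis. With control flow the boundary is different. Our algorithms need no hypothesis, and Theorem 2 needs no assumption on the finite algebra.

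Section 2 defines precise analyses and twin monoids. Section 3 develops the simulation of automata behind the complexity and height lower bounds. Sections 4, 5 and 6 prove the three classifications. Section 7 discusses procedures and guards, and Section 8 lists what remains open.

## 2 Precise Analyses

A *data type* $\mathbb A$ consists of a finite non-empty set $U$ and finitely many total operations on $U$. Let $r\ge2$ bound their arities. The data type is fixed, and all hidden constants may depend on it. *Terms* are built from variables, the operations, and arbitrary constants from $U$. A term is *linear* if no variable occurs twice.

A *program* over a set $X$ of $n$ variables is a finite directed graph with a start node. Its edges are labeled with assignments
$$x:=a,\qquad x:=y,\qquad x:=f(y_1,\dots,y_j),$$
where $a\in U$ and $f$ is an operation. The assignments $x:=\,?$ and $x:=A|y_1|\dots|y_j$ of [25] can be expressed by branching. A *state* is a map $\sigma:X\to U$. A sequence $\pi$ of assignments has an effect $[\![\pi]\!]$ on states, each component of which is given by a term. Let $S[v]$ be the set of all $[\![\pi]\!]\sigma$ where $\sigma$ is any state and $\pi$ labels a path from the start node to $v$.

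Given a program, a node $v$ and a *query* $Q$, we ask whether $S[v]\cap Q\ne\emptyset$. Our three problems differ in their queries:

| Problem | Queries |
|---|---|
| $\mathrm{Reach}(\mathbb A,B)$, for fixed $B\subseteq U$ | $x\in B$ |
| $\mathrm{Pair}(\mathbb A)$ | $x=a\wedge y=b$, where $x,y$ may coincide |
| $\mathrm{Const}(\mathbb A)$ | $x\ne a$ |

Solving $\mathrm{Pair}(\mathbb A)$ amounts to computing the strongest 2-disjunctive invariant, and solving $\mathrm{Const}(\mathbb A)$ to finding all constant variables. All three problems are in PSPACE, as a run can be guessed step by step.

An *analysis* provides, for each $X$, a join semilattice $\mathcal D_X$ of finite height with least element $\bot$ and greatest element $\top$. It comes with a monotone map $\gamma$ to sets of states such that $\gamma\top$ contains all states. For every assignment $s$, it has a monotone transformer with $[\![s]\!](\gamma d)\subseteq\gamma([\![s]\!]^\sharp d)$. Its result is the least solution of
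$$D[\mathit{start}]\sqsupseteq\top,\qquad D[v']\sqsupseteq[\![s]\!]^\sharp D[v]\quad\text{for all edges }(v,s,v').$$
Thus $S[v]\subseteq\gamma D[v]$. The analysis is *precise* for a problem if, for all instances, $\gamma D[v]$ meets $Q$ only if $S[v]$ does. Its *height* is the height of $\mathcal D_X$ as a function of $n$. We do not require its operations to be computable.

The weakly relational analysis $\mathcal C_k$ uses all conjunctions of constraints on at most $k$ variables each, with the best transformers. It has height $O(n^k)$ and returns the strongest inductive invariant of this form. Its domain for $k=2$ is that of 2-disjunctive constants.

**Lemma 1.** *Assume that for all queries $Q$ of a problem and all $\pi$, the set $[\![\pi]\!]^{-1}Q$ is a union of sets which depend on at most $k$ variables each. Then $\mathcal C_k$ is precise for the problem.*

*Proof.* Let $S[v]\cap Q=\emptyset$. Let $I[v']$ consist of the states from which no path from $v'$ to $v$ leads into $Q$. By assumption, $I[v']$ belongs to $\mathcal C_k$. The family $I$ is inductive, and $I[\mathit{start}]$ contains all states. Hence $\gamma D[v]\subseteq I[v]$, and $I[v]$ does not meet $Q$. ∎

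Let $M$ be the monoid of all maps $U\to U$ given by terms in one variable. We write $gh$ for $g\circ h$. Two maps $g,g'\in M$ are *twins* if
$$g=t(\cdot,c)\quad\text{and}\quad g'=t(\cdot,c')$$
for a term $t(x,y_1,\dots,y_j)$ and tuples $c,c'\in U^j$. This relation is reflexive and symmetric. It is preserved by composition and by pointwise application of operations. For an idempotent $e\in M$, the *twin monoid*
$$N_e=\{g\in M\mid g=ege\text{ and }g\text{ is a twin of }e\}$$
is therefore a monoid with neutral element $e$. The pairs of twins are generated from $(\mathrm{id},\mathrm{id})$ and the pairs of constant maps by applying the operations pointwise. So all twin monoids can be computed from $\mathbb A$.

**Example 1.** If all operations are unary, then twins are equal or both constant, and all twin monoids are trivial. For $(\mathbb Z_j,+)$, twins differ by an additive constant. Each $N_e$ is then isomorphic to a subgroup of $\mathbb Z_j$, and $N_{\mathrm{id}}\cong\mathbb Z_j$. For $(\{0,1\},\wedge)$, the constant map $0$ is a twin of the identity, so $N_{\mathrm{id}}$ is not a group. ∎

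## 3 Simulating Automata

Without guards, a program cannot branch on its data. Twins provide a substitute.

### 3.1 *Switches*

A *register* $z$ is a family of variables $z^{a,a'}$, for $a,a'\in U$. It *holds 0* if $z^{a,a'}=a$ for all $a,a'$, and it *holds 1* if $z^{a,a'}=a'$ for all $a,a'$. Registers can be set and copied by $|U|^2$ assignments. For twins $g_0=t(\cdot,c)$ and $g_1=t(\cdot,c')$, the assignment
$$x:=t(x,z^{c_1,c'_1},\dots,z^{c_j,c'_j})$$
applies $g_0$ to $x$ if $z$ holds 0, and $g_1$ if $z$ holds 1. With auxiliary variables, it is straight-line code of constant length. We call it the *switch* $(g_0,g_1)$ on $z$.

To simulate a complete deterministic finite automaton over an alphabet $\Gamma$ with transition function $\delta$, we use a register $z_q$ for each state $q$. The code $\mathsf{init}$ sets $z_q$ to 0 if $q$ is accepting, and to 1 otherwise. For $c\in\Gamma$, the code $\mathsf{step}_c$ performs all copies $z_q:=z_{\delta(q,c)}$ simultaneously, using auxiliary registers. By induction on $\ell$, after
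$$\mathsf{init};\ \mathsf{step}_{c_\ell};\ \dots;\ \mathsf{step}_{c_1}\tag{1}$$
the register $z_q$ holds 1 if the word $c_1\dots c_\ell$ is rejected from $q$, and 0 otherwise. Several automata are simulated side by side. *The* register of an automaton is that of its initial state.

Now let $\mathcal A_1,\dots,\mathcal A_m$ be automata with at most $\eta$ states each, where $m,\eta\geq2$. Let $\omega$ be the number of those which reject the simulated word. A construction has *cost* $C$ if it takes time polynomial in $|\Gamma|\cdot C$.

**Lemma 2.** *Let $e\in M$ be idempotent. One can construct a simulation (1), possibly of further automata, and straight-line code to follow it, with the following effect on a variable $x$.*

1. *If $f\in N_e$ is idempotent: it applies $e$ if $\omega=0$, and $f$ otherwise. The cost is $m\eta$.*
2. *If $N_e$ is a non-solvable group: it applies a fixed $g\neq e$ if $\omega=0$, and $e$ otherwise. The cost is $m\eta$.*
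3. *If $N_e$ is a group, the order of $g\in N_e$ is a power of the prime $p$, and $P$ is the least power of $p$ exceeding $\sqrt m$: it applies $g$ if $P$ divides $\omega$, and $e$ otherwise. The cost is $(m\eta)^{\sqrt m}$.*

*Proof.* For statement (1), use the switch $(e,f)$ on each of the $m$ registers. This works since $ef=fe=ff=f$.

For statement (2), we follow [2]. The group $N_e$ has a non-trivial subgroup $G$ which equals its commutator subgroup. For each $g\in G$ and each non-empty set of registers, we construct code which applies $g$ if all of them hold 0, and $e$ otherwise. For one register, this is the switch $(g,e)$.

For more registers, write $g$ as a non-empty product of at most $|G|$ commutators $h_1h_2h_1^{-1}h_2^{-1}$. Replace $h_1^{\pm1}$ by their codes for the first half of the registers, and $h_2^{\pm1}$ by their codes for the second half. If some register holds 1, then every commutator becomes $e$. In total, there are at most $(4|G|)^{\lceil\log_2m\rceil}$ switches.

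For statement (3), we follow [3]. Let $\beta_i=1$ if $\mathcal A_i$ rejects, and $\beta_i=0$ otherwise. For $J\subseteq\{1,\dots,m\}$, let $\beta_J=\prod_{i\in J}\beta_i$. Consider
$$\theta=\sum_{|J|<P}(-1)^{|J|}\beta_J=\sum_{j<P}(-1)^j\binom\omega j .$$
In the ring $\mathbb F_p[\xi]/(\xi^P)$, we have $(1-\xi)^{-1}=1+\xi+\dots+\xi^{P-1}$. So $\theta$ modulo $p$ is the coefficient of $\xi^{P-1}$ in $(1-\xi)^{\omega-1}$. Since $(1-\xi)^P=1$, the exponent only matters modulo $P$. If $P$ divides $\omega$, the coefficient is therefore 1. Otherwise, the exponent can be taken from $\{0,\dots,P-2\}$, and the coefficient is 0.

Let $o$ be the order of $g$. It follows that modulo $o$, the power $\theta^o$ is 1 if $P$ divides $\omega$, and 0 otherwise. Using $\beta_i^2=\beta_i$, expand
$$\theta^o=\sum_{|J|<oP}\lambda_J\beta_J\qquad(\lambda_J\in\mathbb Z).$$
For each such $J$, simulate the product automaton which rejects iff all $\mathcal A_i$ with $i\in J$ reject. On its register, use the switch $(e,g^{\lambda_J})$. Together, these switches apply $g^{\theta^o}$. There are at most $(m+1)^{oP}$ product automata with at most $\eta^{oP}$ states each, and $oP=O(\sqrt m)$. ∎

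### 3.2 *Lower Bounds*

A problem *encodes intersections* at a given cost if, at this cost, one can construct a simulation (1), straight-line code $\mathsf{test}$ and a query $Q$ with the following property. From every start state, (1) followed by $\mathsf{test}$ ends in $Q$ iff all $\mathcal A_i$ accept the simulated word.

We use two known facts. Non-emptiness of the intersection of deterministic finite automata is PSPACE-complete [15]. Under ETH, satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ [9].

**Proposition 1.** *For each of our problems, the following holds.*

1. *If it encodes intersections at cost $m\eta$, then it is PSPACE-complete, and every precise analysis has height $2^{n^{\Omega(1)}}$.*
2. *If it encodes intersections at cost $(m\eta)^{\sqrt m}$, then every precise analysis has height $n^{\Omega(\log n/\log\log n)}$. Under ETH, it cannot be solved in time $L^{o(\log L/\log\log L)}$ for programs of size $L$.*

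*Proof.* Consider the program which executes $\mathsf{init}$, then a loop choosing among the codes $\mathsf{step}_c$, and then $\mathsf{test}$. It can end in $Q$ iff the automata accept a common word. This proves PSPACE-hardness in statement (1).

For the time bound in statement (2), divide $\mu$ clauses into $m=O(\mu/\log\mu)$ groups of $O(\log\mu)$ clauses. For each group, an automaton with $\mu^{O(1)}$ states reads a truth assignment of the whole formula, remembers the values relevant to the group, and checks its clauses. The program is constructed in time $2^{O(\sqrt{\mu\log\mu})}$, which also bounds its size. An algorithm as in the statement would thus decide satisfiability in time $2^{o(\mu)}$.

For the heights, let $\Gamma=\{1,\dots,m\}$, and let $\mathcal A_i$ check that the number of letters $i$ is divisible by $m$. Enumerate the $m^m$ vectors of letter counts modulo $m$. Let $\alpha_j$ consist of $\mathsf{init}$ and steps realizing the $j$th vector. Let $\alpha'_j$ consist of steps realizing its negative, followed by $\mathsf{test}$. Then $\alpha_i;\alpha'_j$ ends in $Q$ iff $i=j$.

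Let $d_i=[\![\alpha_i]\!]^\sharp\top$. We claim that $d_j\not\sqsubseteq d_1\sqcup\dots\sqcup d_{j-1}$ for $j\geq2$. Otherwise, consider the program which branches into $\alpha_1,\dots,\alpha_{j-1}$, joins, and executes $\alpha'_j$. None of its runs ends in $Q$. Its final abstract value, however, is at least $[\![\alpha'_j]\!]^\sharp d_j$, whose concretization meets $Q$ by soundness. This contradicts precision.

Hence the height is at least $m^m-1$. The codes use $m^{O(1)}$ variables in statement (1), and $m^{O(\sqrt m)}$ variables in statement (2). Given $n$ variables, we may therefore take $m=n^{\Omega(1)}$ and $m=\Theta((\log n/\log\log n)^2)$, respectively. The bounds follow. ∎

The second height bound has the same form and the same origin as Grolmusz's bound for set systems modulo 6 [6].

## 4 Monotone Frameworks

In this section, $U$ is partially ordered by $\le$ and has a least element $0$. All operations are monotone, and $B\subseteq U$ is upward closed. States and maps are ordered pointwise. If $U$ is a lattice, this is a monotone framework with one lattice value per variable. The join over all paths of the values of $x$ is below $c$ iff the query for $B=\{u\mid u\not\le c\}$ has a negative answer.

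The relevant condition is
$$h(e(u))\in B\ \Longrightarrow\ h(g(u))\in B\tag{2}$$
for all idempotents $e\in M$ and all $g\in N_e$, $h\in M$ and $u\in U$. It is a relative of the inequalities by which Pin and Weil [22] characterize the polynomial closure of classes of regular languages. Call a state *$k$-sparse* if at most $k$ variables differ from $0$.

**Lemma 3.** *If (2) holds, then there is some $k\geq1$ with the following property. For every term $t$ and state $\sigma$ with $t(\sigma)\in B$, there is a $k$-sparse state $\tau\le\sigma$ with $t(\tau)\in B$.*

*Proof.* It suffices to consider linear terms. For an arbitrary term, we rename the occurrences of variables apart and select at most $k$ of them. Then we keep the values of the corresponding variables and set all other variables to $0$. By monotonicity, the value of the term is still in $B$.

Let $t$ be linear. Among the states $\tau\le\sigma$ with $t(\tau)\in B$, choose one with as few non-zero variables as possible. Call a node of $t$ a *fork* if at least two of its children contain non-zero variables. By Ramsey's theorem, there is a number $R$ such that every coloring of the pairs of $R$ points by elements of $M$ has a monochromatic set of four points. We show that every branch of $t$ has fewer than $R$ forks. Then $\tau$ is $r^R$-sparse.

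Assume that some branch has forks $\nu_1,\dots,\nu_R$, listed from the root downwards. For $i<j$, let $g_{ij}(u)$ be the value at $\nu_i$ under $\tau$ when the subterm at $\nu_j$ is replaced by $u$. Then $g_{ij}\in M$ and $g_{ij}g_{jl}=g_{il}$. Choose $i_1<i_2<i_3<i_4$ such that all six maps between them are equal to one map $e$. This map is idempotent. We have $t(\tau)=h(eee(u))$, where $u$ is the value at $\nu_{i_4}$ and $h\in M$ is given by the context of $\nu_{i_1}$.

The fork $\nu_{i_2}$ has a child off the branch which contains a non-zero variable. Set that variable to $0$. By linearity, this leaves $h$, $g_{i_1i_2}$, $g_{i_3i_4}$ and $u$ unchanged. It replaces $g_{i_2i_3}=e$ by a twin $g'$. The new value of $t$ is $h(eg'e(u))$. Since $eg'e\in N_e$, this value is in $B$ by (2), contradicting the choice of $\tau$. ∎

**Theorem 1.** *Assume that the operations of $\mathbb A$ are monotone for a partial order with a least element, and that $B$ is upward closed.*

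1. *If (2) holds, then $\mathrm{Reach}(\mathbb A,B)$ is in NL, and $\mathcal C_k$ is precise for it for some $k$.*
2. *Otherwise, $\mathrm{Reach}(\mathbb A,B)$ is PSPACE-complete, and every precise analysis has height $2^{n^{\Omega(1)}}$.*

*Proof.* For statement (1), take $k$ from Lemma 3. Every set $[\![\pi]\!]^{-1}Q$ is a union of sets $\{\sigma\mid\tau\le\sigma\}$ with $k$-sparse $\tau$. So $\mathcal C_k$ is precise by Lemma 1.

For the algorithm, consider the graph of all pairs $(v,\tau)$ with $k$-sparse $\tau$. It has an edge from $(v,\tau)$ to $(v',\tau')$ whenever the program has an edge $(v,s,v')$ with $\tau'\le[\![s]\!]\tau$. We claim that a program path from the start node leads some state into $Q$ iff it lifts to a path of this graph whose last state is in $Q$.

Given a lifted path, execute the program path from its first state. By monotonicity, the run stays above the lifted path and ends in $Q$. Conversely, assume that $s_1\dots s_\ell$ leads some state into $Q$. By Lemma 3, it leads some $k$-sparse $\tau_0$ into $Q$. Then $s_2\dots s_\ell$ leads $[\![s_1]\!]\tau_0$ into $Q$, and thus also some $k$-sparse $\tau_1\le[\![s_1]\!]\tau_0$. Continuing in this way yields a lifted path. As a pair $(v,\tau)$ takes logarithmic space, the problem is in NL.

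For statement (2), let $e,g,h,u$ violate (2), with $e=t(\cdot,c)$ and $g=t(\cdot,c')$. The map
$$g_0=e\circ t(\cdot,0,\dots,0)\circ e$$
belongs to $N_e$ and satisfies $g_0\le e$ and $g_0\le g$. Some power $f=g_0^j$ with $j\geq1$ is idempotent, and
$$f\le g_0e^{j-1}=g_0\le g.$$
Therefore $h(f(u))\notin B$, while $h(e(u))\in B$. Let $\mathsf{test}$ assign $u$ to $x$, execute the code from Lemma 2(1), and apply $h$. This encodes intersections at cost $m\eta$, and Proposition 1 applies. ∎

The graph in this proof is the exploded graph of a distributive problem in the sense of [23], whose facts are the $k$-sparse states.

**Example 2.** Let $U$ consist of the subsets of $\{\mathsf{secret},\mathsf{user},\mathsf{alarm}\}$, and let $B$ consist of those containing $\mathsf{alarm}$. Let $f(x,y)$ be $x\cup y$, extended by $\mathsf{alarm}$ if $\mathsf{secret}\in x$ and $\mathsf{user}\in y$.

The analysis $\mathcal C_1$ raises a false alarm when these two facts arrive on different branches. Every alarm in a term, however, is caused by at most two leaves. So $\mathcal C_2$ is precise, and the first case of Theorem 1 applies. Once intersection is added, the constant map $\emptyset$ becomes a twin of the identity, and the problem is PSPACE-complete. ∎

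## 5 Disjunctive Constants

We now drop the order and consider $\mathrm{Pair}(\mathbb A)$ for an arbitrary finite data type. Here there are tractable cases in which no cluster size is precise.

### 5.1 *Bounded Degree*

For a field $K$, let $K^U$ be the vector space with basis $U$. Every map in $M$ extends linearly to $K^U$. An *elementary map* is obtained from an operation by fixing all arguments but one. Two such maps from the same operation and argument position are *elementary twins*. A *flag* over $K$ is a chain of subspaces
$$K^U=V_0\supseteq V_1\supseteq\dots\supseteq V_{|U|}=0$$
which are invariant under the elementary maps and satisfy $(g-g')V_j\subseteq V_{j+1}$ for all elementary twins $g,g'$ and all $j<|U|$.

The next lemma is a variant of the description of semigroup radicals in [1]. We give a direct proof.

**Lemma 4.** *If all twin monoids are $p$-groups, then there is a flag over $\mathbb F_p$. If they are all trivial, then there is a flag over $\mathbb Q$.*

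*Proof.* Let $K$ be the respective field. Take a maximal chain of $M$-invariant subspaces of $K^U$, padded with zero spaces. Let $V\neq0$ be the quotient of two consecutive members. It has no invariant subspaces besides $0$ and $V$. It suffices to show that twins act equally on $V$.

Among the idempotents $e\in M$ with $eV\ne0$, which include the identity, choose one with $|e(U)|$ minimal. Let $W=eV$. For $0\neq w\in W$, the set $Mw$ spans $V$, so $eMe\,w$ spans $W$. Hence $0$ and $W$ are the only subspaces of $W$ invariant under $eMe$.

Let $H$ be the group of those elements of $eMe$ which permute $e(U)$. The remaining elements form an ideal $Z$ of $eMe$, possibly empty. By Ramsey's theorem, every sufficiently long product of elements of $Z$ has an idempotent factor in $Z$. That factor has a smaller image than $e$ and thus annihilates $V$. The span of $ZW$, which is invariant under $eMe$, can therefore not be $W$. So $ZW=0$.

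The group $N_e$ is a subgroup of $H$. It is normal, since for $g\in N_e$ and $h\in H$ the map $hgh^{-1}$ is a twin of $heh^{-1}=e$. Therefore the vectors of $W$ fixed by $N_e$ form a subspace invariant under $eMe$. This subspace is non-zero. That is obvious for trivial $N_e$, and for a $p$-group over $\mathbb F_p$ it follows by counting orbits modulo $p$. Hence $N_e$ acts trivially on $W$.

Consequently, twins $g,g'\in eMe$ act equally on $W$. If both are in $Z$, both act as zero. If, say, $g\in H$, then $g^{-1}g'\in N_e$.

Now let $g,g'\in M$ be arbitrary twins. For all $h,h'\in M$, the maps $ehgh'e$ and $ehg'h'e$ are twins in $eMe$. So $eh(g-g')h'W=0$. As the spaces $h'W$ span $V$, we obtain
$$(g-g')V\subseteq\{w\in V\mid ehw=0\text{ for all }h\in M\}.$$
The right-hand side is invariant, and it differs from $V$ because $eV\ne0$. So it is zero. ∎

Fix any value $0\in U$, and define sparse states as before. For a function $\psi$ from states to a vector space, let
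$$(\partial_x\psi)(\sigma)=\psi(\sigma)-\psi(\sigma[x\mapsto0]).$$
These operators commute. Let $\partial_Y$ be their product over $x\in Y$. Let $\sigma_Y$ agree with $\sigma$ on $Y$ and be $0$ elsewhere. Writing $\psi(\sigma)=(\partial_x\psi)(\sigma)+\psi(\sigma[x\mapsto0])$ for each variable in turn gives
$$\psi(\sigma)=\sum_{Y\subseteq X}(\partial_Y\psi)(\sigma_Y).\tag{3}$$

We say that $\psi$ has *degree* at most $d$ if $\partial_Y\psi=0$ whenever $|Y|>d$. By (3), this means that $\psi$ is a sum of functions of at most $d$ variables each. In particular, the degree of a product of scalar functions is at most the sum of their degrees. Also by (3), a function of fixed degree $d$ is determined by its values on the $d$-sparse states, and can be evaluated from them with polynomially many additions and subtractions.

**Lemma 5.** *Assume that there is a flag over $K$. Then for every term $t$ and every $a\in U$, the indicator function of $t=a$ has degree at most $d=r^{|U|-1}$ over $K$.*

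*Proof.* Identifying variables does not increase the degree, so let $t$ be linear. We regard $t$ as a function into $K^U$, whose coordinates are the indicator functions. By induction on $t$, we show for all sets $Y$ of variables of $t$ and $1\le j\le|U|$:
$$|Y|>r^{j-1}\quad\Longrightarrow\quad\text{all values of }\partial_Yt\text{ are in }V_j.$$
The case $j=|U|$ is the lemma. For variables and constants, the premise is false.

Let $t=f(t_1,\dots,t_l)$. Let $Y_i$ be the part of $Y$ occurring in $t_i$, fix a state $\sigma$, and let $w_i=(\partial_{Y_i}t_i)(\sigma)$. Extend $f$ multilinearly to $K^U$. Since the $t_i$ have disjoint variables,
$$(\partial_Yt)(\sigma)=f(w_1,\dots,w_l).$$
Choose $i$ with $|Y_i|$ maximal. Expanding all other arguments in the basis $U$ writes this value as $\sum_c\lambda_cg_c(w_i)$. Here the $g_c$ are the elementary maps for $f$ and position $i$. Moreover, $\sum_c\lambda_c$ is the product of the coordinate sums of the other arguments.

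If $Y_i=Y$, then $w_i\in V_j$ by induction, and the claim follows by invariance.

Otherwise, $Y_{i'}\ne\emptyset$ for some $i'\ne i$. All values of $t_{i'}$ have coordinate sum 1, so $w_{i'}$ has coordinate sum 0. Hence $\sum_c\lambda_c=0$, and $\sum_c\lambda_cg_c$ is a linear combination of differences of elementary twins. It therefore maps $V_{j-1}$ into $V_j$. Finally, $w_i\in V_{j-1}$. This is trivial for $j=1$, and follows by induction from $|Y_i|\ge|Y|/r>r^{j-2}$ for $j\ge2$. ∎

### 5.2 *Linear Relations over Clusters*

Closing the properties of interest under preconditions is the standard way to obtain a complete abstraction [5]. By Lemma 5, this closure spans a space of polynomial dimension. On that space, we can proceed as in Karr's analysis [11, 18].

**Proposition 2.** *Assume that there is a flag over $\mathbb F_p$, and fix $k\ge2$. Then there is an analysis of polynomial height for which $\gamma D[v]$ and $S[v]$ have the same restrictions to all clusters of at most $k$ variables. These restrictions can be computed in polynomial time.*

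*Proof.* Consider the indicator functions of all conjunctions of at most $k$ equalities $x=a$. Let $E$ be the least $\mathbb F_p$-vector space of functions which contains them and is closed under $\psi\mapsto\psi\circ[\![s]\!]$ for all assignments $s$ over $X$.

This space is spanned by products of at most $k$ indicator functions of equalities $t=a$. By Lemma 5, all its members have degree at most $kd$. So it has dimension $\rho=O(n^{kd})$, and we can represent its members by their values on the $kd$-sparse states. By (3), $\psi\circ[\![s]\!]$ can be computed from $\psi$ in polynomial time. There are polynomially many assignments, so saturation and Gaussian elimination yield a basis $\psi_1,\dots,\psi_\rho$ of $E$ in polynomial time.

Let $\Phi(\sigma)=(\psi_1(\sigma),\dots,\psi_\rho(\sigma))$. For every assignment $s$, we obtain a matrix $T_s$ with
$$\Phi([\![s]\!]\sigma)=T_s\,\Phi(\sigma).$$
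The abstract values are the subspaces $W$ of $\mathbb F_p^\rho$, with
$$\gamma W=\{\sigma\mid\Phi(\sigma)\in W\},\qquad W\sqcup W'=W+W',\qquad[\![s]\!]^\sharp W=T_sW.$$
The height is $\rho$, and fixpoint iteration takes polynomial time.

Since the $\psi_i$ are linearly independent, the vectors $\Phi(\sigma)$ span $\top=\mathbb F_p^\rho$. The spans of the sets $\Phi(S[v])$ therefore solve the constraint system. By soundness, they are contained in every solution. So $D[v]$ is the span of $\Phi(S[v])$.

The indicator function of a valuation of at most $k$ variables equals $\lambda\circ\Phi$ for some linear form $\lambda$. The valuation occurs in $S[v]$ iff $\lambda$ does not vanish on $D[v]$, which can be tested on a basis. If it occurs in $\gamma D[v]$, then $\lambda$ does not vanish on $D[v]$, so it also occurs in $S[v]$. ∎

### 5.3 *The General Case*

Every finite data type falls under exactly one case of the following theorem.

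**Theorem 2.** *Let $\mathbb A$ be a finite data type.*

1. *If all twin monoids are trivial, then $\mathrm{Pair}(\mathbb A)$ is in NL, and some $\mathcal C_k$ is precise for it.*
2. *If they are all $p$-groups for one prime $p$, but not all trivial, then $\mathrm{Pair}(\mathbb A)$ is in P and has a precise analysis of polynomial height. No $\mathcal C_k$ is precise.*
3. *If they are all solvable groups, and at least two primes occur among the divisors of their orders, then every precise analysis has height $n^{\Omega(\log n/\log\log n)}$. Under ETH, $\mathrm{Pair}(\mathbb A)$ cannot be solved in time $L^{o(\log L/\log\log L)}$.*
4. *If some twin monoid is not a solvable group, then $\mathrm{Pair}(\mathbb A)$ is PSPACE-complete, and every precise analysis has height $2^{n^{\Omega(1)}}$.*

*In cases 1 and 2, the restrictions of $S[v]$ to clusters of any fixed size can be computed in polynomial time.*

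*Proof.* The final claim and the positive part of statement (2) follow from Lemma 4 and Proposition 2.

For statement (1), Lemmas 4 and 5 show that the indicator function of $t=a$ has degree at most $d$ over $\mathbb Q$. Encode values by a surjection from $\{0,1\}^{|U|}$ onto $U$. We obtain a Boolean function of real degree at most $d'=d|U|$. By a theorem of Nisan and Szegedy [21], such a function depends on at most $d'2^{d'-1}$ bits. Hence there is a constant $\kappa$ such that every term depends on at most $\kappa$ variables.

Every set $[\![\pi]\!]^{-1}Q$ then depends on at most $2\kappa$ variables, and $\mathcal C_{2\kappa}$ is precise by Lemma 1. In logarithmic space, we guess a path backwards from $v$ and maintain this set as a table over the variables on which it depends. Each step substitutes one assignment and removes the irrelevant variables. We accept if the set is non-empty at the start node.

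For the negative part of statement (2), let $e\ne g\in N_e$. Since $g=ge$, there is some $u\in e(U)$ with $g(u)\ne u$. Consider a program with $k+1$ registers and $k+1$ branches. The $i$th branch sets the $i$th register to 1 and all others to 0. After the join, the program assigns $u$ to $x$ and uses the switch $(e,g)$ on every register. Every run ends with $x=g(u)$.

A state in which all registers hold 0, however, agrees on any $k$ variables with a state reachable at the join. So $\mathcal C_k$ admits it there, and by soundness admits $x=u$ at the end.

For statement (3), choose $g\in N_e$ and $g'\in N_{e'}$ of distinct prime orders $p$ and $p'$. Choose $u\in e(U)$ and $u'\in e'(U)$ with $g(u)\ne u$ and $g'(u')\ne u'$. Let $\mathsf{test}$ assign $u$ to $x$ and $u'$ to $y$. It then executes the codes from Lemma 2(3) for $g$ on $x$ and for $g'$ on $y$, with the corresponding prime powers $P$ and $P'$. Afterwards,
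$$x=g(u)\wedge y=g'(u')$$
holds iff $PP'$ divides $\omega$. As $0\le\omega\le m<PP'$, this means $\omega=0$. So Proposition 1(2) applies.

For statement (4), note that a finite monoid which is not a group contains an idempotent other than its neutral element. So Lemma 2(1) or 2(2) provides distinct maps $g_0,g_1$ and code which applies $g_0$ if $\omega=0$, and $g_1$ otherwise. We start from a value $u$ with $g_0(u)\ne g_1(u)$ and use the query $x=g_0(u)$. Then Proposition 1(1) applies. ∎

By Lemma 4, Proposition 2 and the height bounds, one of cases 1 and 2 holds iff there is a flag over some $\mathbb F_p$. This can be tested in time polynomial in the operation tables. Starting from $V_0=\mathbb F_p^U$, let $V_{j+1}$ be the least subspace which is invariant under the elementary maps and contains $(g-g')V_j$ for all elementary twins. A flag exists iff $V_{|U|}=0$. Only primes $p\le\max(2,|U|)$ need to be tried, since a twin group $N_e$ acts faithfully on $e(U)$.

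**Example 3.** Assume that all elementary maps lie in one $p$-group of permutations of $U$. This group acts trivially on every irreducible module over $\mathbb F_p$, so a flag exists. This covers every finite $p$-group with its multiplication.

It also covers words of a fixed width with addition and exclusive or, because their elementary maps are automorphisms of the binary tree of low-order bits. Adding multiplication or bitwise conjunction makes the constant map $0$ a twin of the identity and leads to case 4. The data type $(\mathbb Z_6,+)$ falls under case 3. ∎

For the 2-disjunctive constants themselves, precision is rare.

**Proposition 3.** *The analysis $\mathcal C_2$ is precise for $\mathrm{Pair}(\mathbb A)$ iff every operation of $\mathbb A$ depends on at most one argument.*

*Proof.* If the condition holds, then every term depends on at most one variable, and Lemma 1 applies.

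Now let $f$ depend on at least two arguments. Call a tuple *sensitive* at position $i$ if changing only this position can change the value of $f$. We claim that some tuple is sensitive at two positions. Otherwise, take a line in direction $i$ on which $f$ is not constant. All its tuples are sensitive at $i$, and hence nowhere else. So changing one other coordinate yields a parallel line with the same values. Repeating this shows that $f$ only depends on argument $i$, a contradiction.

Thus there are tuples $c^1,c^2$ which differ from a tuple $c$ in one position each, not the same, with $f(c^1)\ne f(c)\ne f(c^2)$. Choose values $a\ne a'$. Let three branches assign $(c^1,a)$, $(c^2,a)$ and $(c,a')$ to variables $(y_1,\dots,y_j,z)$. At the join, $\mathcal C_2$ also admits $(c,a)$. After $x:=f(y_1,\dots,y_j)$, it therefore admits $x=f(c)\wedge z=a$, which no run satisfies. ∎

Together, Theorems 1 and 2 also settle the directed domains of [25] for finite lattices with monotone operations.

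**Corollary 1.** *Let $U$ be a finite lattice and all operations monotone. Consider the problem whether an inequality $a\le x$, $x\le y$ or $x\le a$ holds throughout $S[v]$. It is in NL if all twin monoids are trivial, and PSPACE-complete otherwise.*

*Proof.* The violation of an inequality is a union of boundedly many pair queries, and NL and PSPACE are closed under complement. With Theorem 2(1), this gives the upper bounds.

Now let $g\in N_e$ and $g(u)\ne e(u)$. If $e(u)\not\le g(u)$, then (2) fails for $B=\{b\mid b\not\le g(u)\}$. By Theorem 1, deciding $x\le g(u)$ is PSPACE-hard. Otherwise $g(u)\not\le e(u)$, and we argue in the same way for the reversed order. ∎

## 6 Ordinary Constants

Affine equalities modulo 6 can be inferred in polynomial time [19], although $\mathrm{Pair}(\mathbb Z_6,+)$ is intractable under ETH. So ordinary constant propagation has a different boundary. We determine it for data types with a *Mal'tsev term*, that is, a term $\mathsf m$ with
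$$\mathsf m(a,b,b)=a=\mathsf m(b,b,a)\qquad\text{for all }a,b\in U.$$
Every finite data type whose operations include a group multiplication has the Mal'tsev term $xy^{-1}z$. Let $N=N_{\mathrm{id}}$.

The following decomposition is essentially that of Kearnes [12]. We prove the version we need.

**Lemma 6.** *Assume that $\mathbb A$ has a Mal'tsev term and that $N$ is a nilpotent group. Then $\mathbb A$ is a direct product of data types $\mathbb A_q$, indexed by primes, such that all twin monoids of $\mathbb A_q$ are $q$-groups.*

*Proof.* The maps $\mathsf m(\cdot,b,c)$ and $\mathsf m(a,b,\cdot)$ are twins of the identity. The first sends $b$ to $c$, so $N$ is transitive on $U$. Both $N$ and its point stabilizers are the products of their Sylow subgroups. Hence $U=\prod_qU_q$, where the Sylow $q$-subgroup of $N$ acts transitively on $U_q$ and trivially on the other factors.

Fix $q$, and write $u\equiv u'$ if the $q$-components agree. All elements of $N$ preserve $\equiv$. We show that all operations do.

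First, $\mathsf m$ preserves $\equiv$. For its first and third argument, this has just been shown. For the second, let $b\equiv b'$. Given $a$ and $c$, choose $g,g'\in N$ with $g(a)=b$ and $g'(a)=c$. The map $\varphi(w)=\mathsf m(w,g(w),g'(w))$ is a twin of $w\mapsto\mathsf m(w,w,w)=w$, so it belongs to $N$. For $a'=g^{-1}(b')\equiv a$, we get
$$\mathsf m(a,b,c)=\varphi(a)\equiv\varphi(a')=\mathsf m(a',b',g'(a'))\equiv\mathsf m(a,b',c).$$

Next, every $h\in M$ preserves $\equiv$. It suffices to prove $h(g(u))\equiv h(u)$ for all $u\in U$ and all $g\in N$ whose order is a power of a prime $p\ne q$. The map $\chi(w)=\mathsf m(w,h(w),h(g(w)))$ is a twin of the identity. Let $c=\chi(u)$ and $w_j=h(g^j(u))$. Since $g^j(u)\equiv u$,
$$\mathsf m(u,w_j,w_{j+1})\equiv\chi(g^j(u))\equiv c.\tag{4}$$

Let $\lambda_w=\mathsf m(u,w,\cdot)\in N$, and let $\zeta_b(w)=\lambda_w^{-1}(b)$. As $\lambda_w^{-1}=\lambda_w^{|N|-1}$, the value $\zeta_b(w)$ is given by a term in $w$ and $b$. Since $\lambda_w(w)=u$, the map $\zeta_u$ is the identity. Therefore $\zeta_c\in N$.

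By (4), $w_{j+1}\equiv\zeta_c(w_j)$. So the sequence of $q$-components of the $w_j$ has a period which is a power of $q$. By the definition of $w_j$, it also has a period which is a power of $p$. Hence it is constant, and $w_1\equiv w_0$.

In particular, every operation preserves $\equiv$ in each argument. It thus induces an operation on $U_q$, and $\mathbb A$ is the product of the resulting data types $\mathbb A_q$.

Finally, let $g$ belong to a twin monoid $N_e$ of $\mathbb A_q$. By lifting constants, we lift $e,g$ to twins $\tilde e,\tilde g$ of $\mathbb A$. The map $w\mapsto\mathsf m(w,\tilde e(w),\tilde g(w))$ belongs to $N$. On $U_q$, it induces a permutation whose order is a power of $q$ and which agrees with $g$ on $e(U_q)$. Since $g=ege$, we get $g^{q^j}=e$ for some $j$. So $N_e$ is a $q$-group. ∎

**Theorem 3.** *Let $\mathbb A$ be a finite data type with a Mal'tsev term.*

1. *If $N$ is a nilpotent group, then $\mathrm{Const}(\mathbb A)$ is in P and has a precise analysis of polynomial height.*
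2. *If $N$ is a solvable group which is not nilpotent, then every precise analysis has height $n^{\Omega(\log n/\log\log n)}$. Under ETH, $\mathrm{Const}(\mathbb A)$ cannot be solved in time $L^{o(\log L/\log\log L)}$.*
3. *If $N$ is not a solvable group, then $\mathrm{Const}(\mathbb A)$ is PSPACE-complete, and every precise analysis has height $2^{n^{\Omega(1)}}$.*

*Proof.* For statement (1), use Lemma 6. A variable always has the value $a$ iff, for every $q$, its $q$-component always is that of $a$. Proposition 2 decides this for the program interpreted over $\mathbb A_q$. The product of these analyses has polynomial height and is precise.

For statement (2), $N$ contains non-commuting elements $g,h$ whose orders are powers of distinct primes. Otherwise, it would be the direct product of its Sylow subgroups. In the commutator $f=ghg^{-1}h^{-1}$, replace each factor by its code from Lemma 2(3). The resulting code applies $f$ if both prime powers divide $\omega$, that is, if $\omega=0$. Otherwise it applies the identity. Start with $x:=u$ for some $u$ with $f(u)\neq u$, and use the query $x\ne u$. Then Proposition 1(2) applies.

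For statement (3), use the code from the proof of Theorem 2(4) with the query $x\ne g_1(u)$. ∎

## 7 Procedures and Guards

Assume that programs may call recursive procedures which operate on global variables. The sequences of assignments reaching a node then form a context-free language, with a grammar of polynomial size. We may assume that its right-hand sides have length at most two.

**Proposition 4.** *With recursive procedures over global variables, the cases which Theorems 1–3 place in NL or P are in P. The cases which they show PSPACE-complete are EXPTIME-complete.*

*Proof.* For Theorem 1(1), the lifting of paths reduces the problem to context-free reachability in the graph of $k$-sparse states. This takes polynomial time [23].

For the other tractable cases, we use the matrices $T_s$ from Proposition 2 and proceed as in [18]. For each nonterminal, we compute the span of the matrices of all sequences it derives. The span for a concatenation is generated by the products of basis elements, and each span can grow at most $\rho^2$ times. The columns of the matrices for the start symbol generate the span of $\Phi(S[v])$.

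Context-free reachability in the graph of all states gives the EXPTIME upper bound. For hardness, we use that non-emptiness of the intersection of a context-free language with a list of deterministic finite automata is EXPTIME-complete [7, 27]. All our PSPACE-complete cases encode intersections at cost $m\eta$. Reverse the given grammar, replace each letter $c$ by $\mathsf{step}_c$, and turn the nonterminals into procedures. Then call the start symbol between $\mathsf{init}$ and $\mathsf{test}$. ∎

With guards, no tractable case remains unless P = PSPACE. Assume that some guard $x\in A$ with $\emptyset\ne A\ne U$ is available, and choose $a\in A$ and $a'\notin A$. The guard $z^{a,a'}\in A$ passes iff the register $z$ holds 0. Applying it to the registers of all simulated automata shows that reachability of a node is PSPACE-complete, whatever the operations are.

## 8 Conclusion

For guard-free programs over finite data types, we have determined when precision is compatible with polynomial height in three settings. For monotone frameworks with a least element, weakly relational domains are precise whenever any domain of polynomial height is. For 2-disjunctive constants, the same holds once clusters are combined with linear algebra modulo one prime. For ordinary constants over data types with a Mal'tsev term, several primes may be used side by side. These are also the boundaries of polynomial time, assuming P ≠ PSPACE in the first setting and ETH in the other two.

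Several questions remain open. We have not determined the exact complexity in Theorem 2(3) and Theorem 3(2). Our bounds on cluster sizes and degrees grow quickly with $U$, so practical use would need sharper ones for specific data types.

We also have no classification of $\mathrm{Reach}(\mathbb A,B)$ for arbitrary $\mathbb A$ and $B$. A concrete case we could not settle has one counter modulo 2 and one modulo 3, both driven by switches, and asks whether they always vanish together. Finally, directed domains over infinite orders, such as the substring order, are not covered by our results.
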